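\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\vone}{\boldsymbol 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\op}{\oplus}
\newcommand{\om}{\ominus}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{^{\mathsf t}}
\newcommand{\vligne}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\square$\vspace{0.5\baselineskip}}

\begin{document}

\title{The achievable region of a Markov modulated fluid model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We fix the irreducible generator of a Markov modulated fluid model and
the signs of its rates, and we let the rates take all values for which
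the model is positive recurrent. We determine exactly which stationary
masses at level zero and which mean first return times may be obtained
together. They are characterized by linear sign conditions, one
quadratic equation, and quadratic inequalities indexed by sets of
phases. The inequalities become tight when rates vanish, and
exponentially many of them may be needed. We also show that the first
return probabilities remain analytic, in suitable coordinates, when
rates vanish on any number of scales and the limiting drift is
negative. An example with eight phases shows that the rates which
achieve a given target need not be unique up to a common factor.

\noindent\underline{Keywords}: Markov modulated fluid models;
Achievable region; Conservation laws; First return probabilities.
\end{abstract}

\section{Introduction}

The designer of a buffer often has no control over its environment, but
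may decide how fast it fills or empties in each state of that
environment. Before looking for rates which meet given targets, one
would like to know whether there are any. The same question arises
when rates are to be fitted to observed idle and busy periods.

The stationary theory of Markov modulated fluid models is due to Rogers
\cite{rogers}, Asmussen \cite{asmussen} and Ramaswami \cite{ram}, among
others; Latouche and Nguyen \cite{ln} give a survey. The {\it phase}
$\varphi(t)$ is a Markov chain with generator $A$ on a finite set
$\cS=\cS_+\cup\cS_0\cup\cS_-$, and the {\it level} is
\[
X(t)=Y(t)-\min_{0\le s\le t}Y(s),\qquad\text{where}\quad
Y(t)=\int_0^t c_{\varphi(s)}\,\mathrm ds .
\]
The rates $c_k$ are positive on $\cS_+$, zero on $\cS_0$ and negative
on $\cS_-$.

\begin{assumption}
The generator $A$ is irreducible, and $\cS_+$ and $\cS_-$ are not
empty. The generator and the partition of $\cS$ are fixed.
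\end{assumption}

We write $\cE=\cS_+\cup\cS_-$, $n_\pm=|\cS_\pm|$ and $n=n_++n_-$, and we
remove the null phases by defining
\[
Q=A_{\cE\cE}+A_{\cE0}(-A_{00})^{-1}A_{0\cE},\qquad
w=\vone+A_{\cE0}(-A_{00})^{-1}\vone .
\]
The matrix $Q$ is an irreducible generator. If $\xi$ is the restriction
to $\cE$ of the stationary probability vector of $A$, then $\xi Q=0$
and $\xi w=1$. A {\it rate vector} is a column vector
$c\in\mathbb R^{\cE}$ with $c_+>0$ and $c_-<0$. It is {\it stable} if
$\xi c<0$, that is, if the model is positive recurrent. Inequalities
between vectors or matrices, strict or not, are meant to hold in every
entry.

Let $\tau=\inf\{t>0:Y(t)<0\}$. For a stable rate vector, and for
$i\in\cS_+$, $j\in\cS_-$, define
\[
\Psi_{ij}=\mathbb P_i[\varphi(\tau)=j],\qquad
b_i=\mathbb E_i[\tau],\qquad
p_j=\lim_{t\to\infty}\mathbb P[X(t)=0,\varphi(t)=j].
\]
These are the {\it first return probabilities}, the {\it mean first
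return times} (or mean busy periods) and the {\it masses at zero}. We
regard the row $p$ and the column $b$ as vectors on $\cE$, with $p_+=0$
and $b_-=0$.

We use the following facts, for which we refer to
\cite[Sections~3--5]{ln}. With $C_\pm=\diag(c_\pm)$, the matrix $\Psi$
is positive and stochastic and it solves
\begin{equation}\label{e:riccati}
C_+^{-1}(Q_{+-}+Q_{++}\Psi)+\Psi|C_-|^{-1}(Q_{--}+Q_{-+}\Psi)=0 .
\end{equation}
The eigenvalues of $K=C_+^{-1}Q_{++}+\Psi|C_-|^{-1}Q_{-+}$ have
negative real parts, $p_->0$, and
\begin{equation}\label{e:known}
p_-(Q_{--}+Q_{-+}\Psi)=0,\qquad
b_+=(-K)^{-1}\vligne{C_+^{-1}&\Psi|C_-|^{-1}}w .
\end{equation}
The stationary density at level $x>0$, restricted to $\cE$, is
\begin{equation}\label{e:density}
\pi(x)=p_-Q_{-+}e^{Kx}\vligne{C_+^{-1}&\Psi|C_-|^{-1}} .
\end{equation}

The dependence of these quantities on the parameters has been studied
locally. Xue {\it et al.} \cite{xue} bound the effect on $\Psi$ of small
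relative perturbations. Dendievel and Latouche \cite{dl} expand $\Psi$
along a ray $c+\ve\tilde c$, including the singular case where null
phases acquire small rates. Aksamit {\it et al.} \cite{aop} compute
derivatives of stationary and transient quantities. We ask the
corresponding global question: {\it which pairs $(p,b)$ are obtained as
$c$ ranges over all stable rate vectors?} We call such pairs {\it
achievable}. To our knowledge, they have not been described before.

The singular case of \cite{dl} suggests where to look. Since the buffer
is always either idle or busy, $p$ and $b$ satisfy a quadratic equation
$F_{\cE}(p,b)=1$. If the phases outside a set $T$ were null phases,
there would be a similar equation $F_T(p,b)=1$. We prove that
$F_T(p,b)\le1$ for {\it every} stable rate vector. Our main result,
Theorem~\ref{t:main}, is that there is no other obstruction beyond two
sign conditions: $(p,b)$ is achievable if and only if
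\[
p_-Q_{--}<0,\quad Q_{++}b_++w_+<0,\quad F_{\cE}(p,b)=1,\quad
F_T(p,b)<1\ \text{ for }\ T\not\supseteq\cS_- .
\]
No Riccati equation has to be solved to check these conditions.

The idea of describing performance by inequalities indexed by subsets
comes from scheduling, see Coffman and Mitrani \cite{cm} and Bertsimas
and Ni\~no-Mora \cite{bnm}. There, the region is a polytope and its
vertices are priority rules; Mitrani and Hine \cite{mh} study
parameterized policies which fill it. Here, widely separated rates play
the role of priorities and the region is curved. Topological arguments
have been used to find speeds which produce a prescribed distribution
by Ekstr\"om {\it et al.} \cite{ehjt}, for one-dimensional martingales
at a fixed time. Our existence proofs are in that spirit.

In Section~\ref{s:vanish} we rewrite (\ref{e:riccati}) in a form which
remains regular when rates vanish, and we extend the analyticity
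results of \cite{dl} to any number of scales. The inequalities are
proved in Section~\ref{s:laws}. In Section~\ref{s:choice} we prove the
converse, first when only the rates of one sign are free and then in
general, and we show that exponentially many inequalities may be
needed. Section~\ref{s:unique} deals with uniqueness, and
Section~\ref{s:ill} contains two illustrations.

For $T\subseteq\cE$ we write $T_\pm=T\cap\cS_\pm$. We often use the fact
that, if $N$ is a nonempty proper subset of $\cE$, then
$(-Q_{NN})^{-1}$ exists, is nonnegative and has a positive diagonal.

\section{Vanishing rates}\label{s:vanish}

\subsection{Elimination of the rates}

Define
\[
\Phi=C_+\Psi|C_-|^{-1},\qquad L=Q_{++}+\Phi Q_{-+},\qquad
V=Q_{--}+Q_{-+}\Psi,
\]
and
\begin{equation}\label{e:muf}
\mu=pQ,\qquad f=Qb+w .
\end{equation}
The passage from $\Psi$ to $\Phi$ is a form of the usual time reversal
\cite{asmussen,rogers}, but we only need its algebra.

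\begin{lemma}
For every stable rate vector,
\begin{gather}
\vligne{I&\Phi}Q\vligne{\Psi\\ I}=0,\label{e:free}\\
p_-V=0,\qquad -Lb_+=w_++\Phi w_-,\label{e:LV}\\
\mu_-=-\mu_+\Psi,\qquad f_+=-\Phi f_-,\label{e:margins}\\
p_-=\xi_--\xi_+\Phi,\qquad pf=1,\qquad pc=\xi c .\label{e:balance}
\end{gather}
In particular, $\Psi$, $\Phi$ and $p$ are bounded over all stable rate
vectors.
\end{lemma}

\begin{proof}
We obtain (\ref{e:free}) by multiplying (\ref{e:riccati}) by $C_+$. As
$L=C_+K$, both (\ref{e:LV}) and (\ref{e:margins}) restate
(\ref{e:known}). Integration of (\ref{e:density}) gives
$\xi_+=\mu_+(-L)^{-1}$ and $\xi_--p_-=\xi_+\Phi$. Hence
\[
pf=\mu_+b_++p_-w_-=\xi_+(w_++\Phi w_-)+p_-w_-=\xi w=1 .
\]
Next, $\Psi\vone=\vone$ gives $\Phi c_-=-c_+$, so that $pc=\xi c$. The
bounds follow from $\Psi\vone=\vone$ and $p_-+\xi_+\Phi=\xi_-$.
\end{proof}

\subsection{Analyticity}

Denote by $\circ$ the entrywise product and by $J$ the $n_+\times n_-$
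matrix of ones. With
\[
R_{ij}(c)=\frac{|c_j|}{c_i+|c_j|},\qquad i\in\cS_+,\ j\in\cS_-,
\]
and $Z=\Psi+\Phi$, we have
\begin{equation}\label{e:RZ}
\Psi=R\circ Z,\qquad \Phi=(J-R)\circ Z .
\end{equation}
Thus (\ref{e:free}) is a polynomial equation in $(R,Z)$. We show that
it is nonsingular even when some entries of $R$ reach $0$ or $1$.

\begin{theorem}\label{t:analytic}
Assume that $c^0_+\ge0$, $c^0_-\le0$ and $\xi c^0<0$, and let $R^0$ be
a limit point of $R(c)$ as the rate vector $c$ tends to $c^0$. There
are real analytic functions of $R$, defined in a neighbourhood of
$R^0$, whose values at $R(c)$ are $\Psi$, $\Phi$, $p$ and $b$, for every
rate vector $c$ such that $(c,R(c))$ is close enough to $(c^0,R^0)$.
\end{theorem}

\begin{proof}
Take $\delta>0$ such that $\xi(c^0+\delta\vone)<0$. For $c$ near $c^0$
we have $c\le c^0+\delta\vone$, so that $\tau$ is at most the return
time of a fixed model with negative drift. Thus $b$ is bounded near
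$c^0$.

Let $(\Psi,\Phi,p,b)$ and $(\Psi',\Phi',p',b')$ be two limit points,
possibly equal, as $(c,R(c))\to(c^0,R^0)$. They satisfy
(\ref{e:free})--(\ref{e:RZ}) with $c^0$ and $R^0$. We claim that the
linear operator
\[
\mathcal L(W)=L(R^0\circ W)+\big((J-R^0)\circ W\big)V'
\]
is nonsingular.

By (\ref{e:LV}), $-L$ is a nonsingular M-matrix, and so
$u=\vone\tr(-L)^{-1}\ge0$. The matrix $V'$ is a generator, and
(\ref{e:free}) may be written as
\[
Q\vligne{\Psi'\\ I}=\vligne{-\Phi'\\ I}V' .
\]
As $Q$ is irreducible, $V'x=0$ implies that $x$ is constant. The left
kernel of $V'$ therefore has dimension one. Since $p'c^0=\xi c^0<0$,
it is spanned by $p'_-$, and there is a phase $j$ with $p'_j>0$ and
$c^0_j<0$. Column $j$ of $R^0$ is then positive.

Suppose that $\mathcal L(W)=0$. As a matrix acting on the entries of
$W$, the operator $\mathcal L$ has nonnegative off-diagonal
coefficients, so that
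$\mathcal L(|W|)\ge\mathrm{sign}(W)\circ\mathcal L(W)=0$. Hence
\[
0\le u\,\mathcal L(|W|)\,\vone=-\vone\tr(R^0\circ|W|)\vone ,
\]
and $R^0\circ W=0$. The equation $\mathcal L(W)=0$ now reads $WV'=0$.
Each row of $W$ is thus a multiple of $p'_-$, and its $j$th entry is
zero. We conclude that $W=0$, which proves the claim.

The difference of the two equations (\ref{e:free}) is
\[
0=L(\Psi-\Psi')+(\Phi-\Phi')V'=\mathcal L(Z-Z'),
\]
so that $Z=Z'$ and $Z$ converges as $(c,R(c))\to(c^0,R^0)$. At the
limit, $\mathcal L$ is the derivative of the left-hand side of
(\ref{e:free}) with respect to $Z$, and the analytic Implicit Function
Theorem expresses $Z$ in terms of $R$. We obtain $\Psi$, $\Phi$, $p$
and $b$ from (\ref{e:RZ}), (\ref{e:balance}) and (\ref{e:LV}), as $L$
is nonsingular.
\end{proof}

\begin{rem}{\rm
If $c^0+\ve\tilde c$ is a rate vector for small $\ve>0$, then $R$ is a
bounded rational function of $\ve$, and so it is analytic at zero. We
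recover the analyticity statements of \cite[Section~3]{dl}, our
partition being that of the perturbed model. The theorem also applies
when the small rates are of unrelated orders, such as $\ve$, $\ve^2$
and $e^{-1/\ve}$.}
\end{rem}

\section{Conservation laws}\label{s:laws}

Let $T\subseteq\cE$ be nonempty and let $N=\cE\setminus T$. If the
phases of $N$ were null phases, $Q$ and $w$ would be replaced by
\[
Q^{[T]}=Q_{TT}+Q_{TN}(-Q_{NN})^{-1}Q_{NT},\qquad
w^{[T]}=w_T+Q_{TN}(-Q_{NN})^{-1}w_N .
\]
We define
\begin{equation}\label{e:F}
F_T(p,b)=\sum_{j\in T_-}p_j\Big(w^{[T]}_j+\sum_{i\in T_+}Q^{[T]}_{ji}b_i\Big).
\end{equation}
This polynomial has nonnegative coefficients, which do not depend on
the rates, and it only involves the components of $p$ and $b$ in $T$.
Observe that $F_{\cE}=pf$.

We need another expression for $F_T$. Let $h$ be the solution of
\begin{equation}\label{e:h}
h_T=b_T,\qquad (Qh+w)_N=0 .
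\end{equation}
Then $(Qh+w)_T=Q^{[T]}b_T+w^{[T]}$, so that $F_T=p(Qh+w)$. Furthermore,
$Q_{NN}(b-h)_N=f_N$. Therefore
\begin{equation}\label{e:defect}
F_{\cE}-F_T=\mu(b-h)=\mu_NQ_{NN}^{-1}f_N ,
\end{equation}
whether the pair $(p,b)$ is achievable or not.

\begin{theorem}\label{t:laws}
For every stable rate vector, $\mu_-<0$, $f_+<0$ and $F_{\cE}=1$.
Furthermore, $F_T\le1$ for every nonempty $T\subseteq\cE$, with strict
inequality if $T$ does not contain $\cS_-$.
\end{theorem}

\begin{proof}
The vector $\mu_+=p_-Q_{-+}$ is nonnegative and not zero, and
$f_-\ge w_->0$. As $\Psi$ and $\Phi$ are positive, the first three
statements follow from (\ref{e:margins}) and (\ref{e:balance}). By
(\ref{e:defect}) and (\ref{e:margins}),
\begin{equation}\label{e:g}
1-F_T=\mu_+g,\qquad\text{where}\quad g=b_+-h_++\Psi h_- .
\end{equation}
Let $\sigma=\inf\{t\ge0:\varphi(t)\in T\}$. The solution of (\ref{e:h})
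is $h_k=\mathbb E_k[\sigma+b_{\varphi(\sigma)}]$, and so
\[
g_i=\mathbb E_i\big[\tau+h_{\varphi(\tau)}-\sigma-b_{\varphi(\sigma)}\big],
\qquad i\in\cS_+ .
\]
The event $\{\tau\le\sigma\}$ contributes zero, by the strong Markov
property at $\tau$. On $\{\sigma<\tau\}$ we have $Y(\sigma)\ge0$, so
that $\tau$ comes no earlier than the first passage below $Y(\sigma)$
after time $\sigma$. On that event, the conditional expectation of
$\tau-\sigma$ given the past at $\sigma$ is thus at least
$b_{\varphi(\sigma)}$. Hence
\[
g_i\ge\mathbb E_i\big[h_{\varphi(\tau)};\,\sigma<\tau\big]\ge0 .
\]
If there is a phase $j$ in $N_-$, then $h_j>0$ and
$\mathbb P_i[\sigma<\tau,\varphi(\tau)=j]>0$. Indeed, the phase may
stay in $i$ for one unit of time, move quickly through $T$ to $j$, and
remain there until the buffer is empty. In this case $g>0$ and $F_T<1$.
\end{proof}

\begin{rem}{\rm
In the equation $F_{\cE}=pw+\mu_+b_+=1$, the term $pw$ is the proportion
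of idle time and $\mu_i$ is the rate at which busy periods start in
phase $i$. An observer who knows the true $p$ and $b$, but treats the
phases of $N$ as null phases, computes $F_T$ instead. The theorem says
that this observer never accounts for more than all of the time.}
\end{rem}

We show next that the observer is right in the limit where the rates in
$N$ are negligible. The proof involves a Riccati equation on the slow
phases alone, which appears in \cite[Section~3.4]{dl}. We borrow from
that paper the subscripts $\op$ and $\om$ for $N_+$ and $N_-$.

\begin{lemma}\label{l:tight}
Assume that $T$ and $N=\cE\setminus T$ are not empty. Consider a
sequence of stable rate vectors along which $b_T$ is bounded and
\[
\max_{k\in N}|c_k|\,\big/\min_{k\in T}|c_k|\to0 .
\]
Then $F_T\to1$. If $N\subseteq\cS_+$, then in addition $f_N\to0$.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence
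along which the conclusions hold. We may thus assume that $\Psi$,
$\Phi$ and $p$ converge, and we use the same letters for the limits.
From $c_i\Psi_{ij}=|c_j|\Phi_{ij}$ and the boundedness of both
matrices, we find that in the limit
\begin{equation}\label{e:zeros}
\Psi_{T_+N_-}=0,\qquad\Phi_{N_+T_-}=0 .
\end{equation}
If $N_+$ is empty, then $b$ is bounded and $\mu_N\to0$ by
(\ref{e:margins}), and we conclude with (\ref{e:defect}).

Assume that $N_+$ is not empty; blocks indexed by $\om$ are to be
omitted if $N_-$ is empty. By (\ref{e:zeros}),
$L_{\op\op}=Q_{\op\op}+\Phi_{\op\om}Q_{\om\op}$ and the block
$(\op,\om)$ of (\ref{e:free}) is
\[
Q_{\op\om}+\Phi_{\op\om}Q_{\om\om}+L_{\op\op}\Psi_{\op\om}=0 .
\]
Together, these two equations read
\begin{equation}\label{e:slow}
\vligne{I&\Phi_{\op\om}}Q_{NN}=L_{\op\op}\vligne{I&-\Psi_{\op\om}} .
\end{equation}
The left-hand side has full row rank, so that $L_{\op\op}$ is
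nonsingular. The rows $\op$ of the equation for $b_+$ in (\ref{e:LV})
then show that $b_\op$ is bounded along the sequence, and we may assume
that $b$ converges too.

By (\ref{e:margins}) and (\ref{e:zeros}), the limits satisfy
\[
\mu_N=\mu_\op\vligne{I&-\Psi_{\op\om}},\qquad
\vligne{I&\Phi_{\op\om}}f_N=0 .
\]
The second equation is $f_N=0$ if $N_-$ is empty. In all cases,
(\ref{e:defect}) and (\ref{e:slow}) give
$1-F_T=\mu_\op L_{\op\op}^{-1}\vligne{I&\Phi_{\op\om}}f_N=0$.
\end{proof}

\section{Choice of the rates}\label{s:choice}

We now start from a target $(p^*,b^*)$, with $p^*_->0$ and $b^*_+>0$,
and we look for rates. The vectors $\mu^*$ and $f^*$ are defined from
the target by (\ref{e:muf}). To $z\in\mathbb R^{\cE}$ we associate the
rate vector with $|c_k|=e^{z_k}$. If it is stable, we set
\[
v_i(z)=\frac{b_i^*-b_i}{b_i^*+b_i}\quad(i\in\cS_+),\qquad
v_j(z)=\frac{p_j^*-p_j}{p_j^*+p_j}\quad(j\in\cS_-).
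\]
Otherwise we set $v_+(z)=-\vone$ and $v_-(z)=\vone$.

\begin{lemma}\label{l:fixed}
Every nonempty compact convex set $\Pi\subset\mathbb R^{\cE}$ contains
a point $z$ such that $v(z)\tr x\le v(z)\tr z$ for all $x\in\Pi$.
\end{lemma}

\begin{proof}
We first check that $v$ is continuous. At stable points this follows
from Theorem~\ref{t:analytic}. Suppose that stable rate vectors
converge to a rate vector with zero drift. By (\ref{e:balance}),
$p\to0$, and therefore $\max_kb_k\to\infty$. For $i,k\in\cS_+$, the
probability of reaching $k$ from $i$ before time $\tau$ is at least
some $\delta>0$ along the sequence, as one sees by using a long sojourn
in $i$ followed by a quick passage to $k$. Thus $b_i\ge\delta b_k$, and
all components of $b_+$ tend to infinity. This proves continuity.

The rest is the argument of Hartman and Stampacchia \cite{hs}. By
Brouwer's theorem, the map which sends $z\in\Pi$ to the Euclidean
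projection of $z+v(z)$ on $\Pi$ has a fixed point, and a fixed point
has the stated property.
\end{proof}

We treat two special cases first. Their answers are polyhedral and do
not depend on the rates which are kept fixed.

\subsection{Rates in $\cS_-$}

\begin{theorem}\label{t:minus}
Fix $c_+>0$. There is a vector $c_-<0$ such that $c$ is stable and has
mass at zero $p^*$ if and only if $p^*_-Q_{--}<0$ and $p^*_-<\xi_-$.
\end{theorem}

\begin{proof}
The conditions are necessary by Theorem~\ref{t:laws} and
(\ref{e:balance}). Conversely, the first one implies that $p^*_->0$.
Take any $b^*_+>0$ and apply Lemma~\ref{l:fixed} to the set where $z_+$
has its prescribed value and $z_-\in[-m,m]^{\cS_-}$, with $m$ large. For
$j\in\cS_-$, we have $z_j=m$ if $v_j>0$, and $z_j=-m$ if $v_j<0$.

If $z_j=m$, then $c$ is stable and
$\xi_j-p_j=(\xi_+\Phi)_j\le e^{-m}\xi_+c_+$, so that $v_j<0$. Hence
$v_-\le0$, and in particular $c$ is stable. Suppose that
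$N=\{j\in\cS_-:v_j<0\}$ is not empty. As $\Phi$ is bounded, the columns
$N$ of $\Psi$ are $O(e^{-m})$, and so is $\mu_N$ by (\ref{e:margins}).
Since $p=p^*$ outside $N$,
\[
(p^*-p)_N(-Q_{NN})=\mu_N-\mu^*_N>0 .
\]
This gives $p_N<p^*_N$, contrary to the definition of $N$. Thus
$p=p^*$.
\end{proof}

\subsection{Rates in $\cS_+$}

\begin{theorem}\label{t:plus}
Fix $c_-<0$. There is a vector $c_+>0$ such that $c$ is stable and has
mean first return times $b^*$ if and only if $Q_{++}b^*_++w_+<0$.
\end{theorem}

\begin{proof}
The condition is necessary by Theorem~\ref{t:laws}. Conversely, it
implies that $b_+^*>0$. Take any $p^*_->0$ and apply
Lemma~\ref{l:fixed} with $z_-$ fixed and $z_+\in[-m,m]^{\cS_+}$, with
$m$ large. If $v_i>0$ for some $i\in\cS_+$, then $z_i=m$ and $c$ is not
stable, which gives $v_i=-1$. Hence $v_+\le0$. If $c$ were not stable,
we would have $z_+=-m\vone$, which makes it stable. Thus $c$ is stable.

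Suppose that $N=\{i\in\cS_+:v_i<0\}$ is not empty. The rows $N$ of
$\Phi$ are $O(e^{-m})$, so that $L_{NN}=Q_{NN}+O(e^{-m})$. Since $b=b^*$
outside $N$, (\ref{e:LV}) shows that $b$ is bounded independently of
$m$, and $f_N=O(e^{-m})$ by (\ref{e:margins}). Then
\[
-Q_{NN}(b^*-b)_N=f_N-f_N^*>0 ,
\]
and $b_N<b^*_N$, contrary to the definition of $N$. Thus $b=b^*$.
\end{proof}

\subsection{General case}

\begin{theorem}\label{t:main}
A pair $(p^*,b^*)$ is achievable if and only if
\begin{itemize}
\item[(a)] $p^*_-Q_{--}<0$ and $Q_{++}b^*_++w_+<0$,
\item[(b)] $F_{\cE}(p^*,b^*)=1$, and
\item[(c)] $F_T(p^*,b^*)<1$ for every nonempty $T\subset\cE$ which does
not contain $\cS_-$,
\end{itemize}
where $F_T$ is defined in (\ref{e:F}).
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{t:laws}. Assume (a), (b) and (c). By (a),
$p^*_-$ and $b^*_+$ are positive.

For each integer $m\ge1$, we apply Lemma~\ref{l:fixed} to the convex
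hull of the $n!$ permutations of $(m,2m,\dots,nm)$. We obtain a point
$z$, a rate vector $c$ and a vector $v=v(z)$, all depending on $m$. If
$v_k>v_l$, then every permutation $x$ which maximizes $v\tr x$ satisfies
$x_k\ge x_l+m$, for otherwise an exchange of $x_k$ and $x_l$ would
increase $v\tr x$. As $z$ is a convex combination of maximizing
permutations,
\begin{equation}\label{e:order}
v_k>v_l\quad\Longrightarrow\quad|c_k|\ge e^m|c_l| .
\end{equation}
For $m$ large, $c$ is stable. Indeed, if it were not, (\ref{e:order})
would give $|c_j|\ge e^mc_i$ for all $i\in\cS_+$ and $j\in\cS_-$, and
hence $\xi c<0$.

We pass to a subsequence along which the sets $T=\{k:v_k\ge0\}$ and
$N=\{k:v_k<0\}$ do not depend on $m$. The components of $p_-$ and $b_+$
are at most their targets on $T$, and they exceed their targets on $N$.
The set $T$ is not empty, for otherwise
$F_{\cE}(p,b)>F_{\cE}(p^*,b^*)=1$.

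Suppose that $N$ is not empty. By (\ref{e:order}), Lemma~\ref{l:tight}
applies, and there are two possibilities.
\begin{itemize}
\item If $T$ does not contain $\cS_-$, then
$F_T(p,b)\le F_T(p^*,b^*)<1$ by (c). This contradicts $F_T(p,b)\to1$.
\item If $T$ contains $\cS_-$, then $f_N\to0$, while $f_N^*<0$ by (a).
For $m$ large,
\[
-Q_{NN}(b^*-b)_N=f_N-f_N^*+Q_{NT}(b^*-b)_T>0 .
\]
Thus $b_N<b_N^*$, contrary to the definition of $N$.
\end{itemize}
Therefore $T=\cE$, that is, $p\le p^*$ and $b\le b^*$. The polynomial
$F_{\cE}$ is nondecreasing in $b$ and strictly increasing in each $p_j$,
and it is equal to one at both pairs. Hence $p=p^*$ and $v_-=0$.

Finally, if $v_i>0$ for some $i\in\cS_+$, then (\ref{e:order}) gives
$c_i\ge e^m|c_j|$ for all $j\in\cS_-$, which contradicts stability for
$m$ large. Thus $v=0$ for all large $m$ in the subsequence, and the
corresponding rate vector achieves the target.
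\end{proof}

\begin{rem}{\rm
Every point in the closure of the achievable region is one of the
limits of Theorem~\ref{t:analytic}. To see this, take a sequence along
which $(p,b)$ converges, normalize the rates by $\max_k|c_k|=1$, and
extract a subsequence along which $c\to c^0$ and $R(c)$ converges. Let
$T$ be the support of $c^0$. In the limit $F_T=1$, by
Lemma~\ref{l:tight} if $T\neq\cE$. Hence $p_j>0$ for some $j\in T_-$,
and $\xi c^0=pc^0<0$.}
\end{rem}

\subsection{Number of inequalities}

The list in (c) may be shortened when $Q$ is sparse, as we show in
Section~\ref{s:ill}. In general, at least $(2^{n_+}-2)(2^{n_-}-2)$ of
its inequalities are needed.

\begin{theorem}\label{t:needed}
Assume that $Q_{+-}>0$ and $Q_{-+}>0$. Let $T$ and $N=\cE\setminus T$ be
such that $T_+$, $T_-$, $N_+$ and $N_-$ are not empty. There is a pair
$(p,b)$ with $F_T=1$ which satisfies all the other conditions of
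Theorem~\ref{t:main}.
\end{theorem}

\begin{proof}
Take a rate vector with $\xi_Tc_T<0$, multiply its components in $N$ by
$\ve$, and let $\ve\to0$. By Theorem~\ref{t:analytic},
$(\Psi,\Phi,p,b)$ has a limit, with which we work from now on. It
satisfies (b), and $F_T=1$ by Lemma~\ref{l:tight}.

Equation (\ref{e:free}) gives
$|Q_{ii}|\Psi_{ij}+|Q_{jj}|\Phi_{ij}\ge Q_{ij}>0$, so that $Z>0$. By
(\ref{e:RZ}), the zero entries of $\Psi$ are exactly those in
$T_+\times N_-$, and the zero entries of $\Phi$ are exactly those in
$N_+\times T_-$. We have $\mu_+=p_-Q_{-+}>0$, because $p\ne0$, and
$f_->0$. No column of $\Psi$ and no row of $\Phi$ is zero, and so (a)
follows from (\ref{e:margins}).

Let $T'$ be a set in the list (c) such that $F_{T'}\ge1$, and let $N'$
be its complement. Then $T'_-$ and $N'_-$ are not empty. Define $h$ and
$g$ by (\ref{e:h}) and (\ref{e:g}) for $T'$. As $g\ge0$ and $\mu_+>0$,
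we have $g=0$, that is,
\[
h-b=\vligne{\Psi\\ I}h_- .
\]
Since $h=b$ on $T'$ and $h>0$ on $N'$, this forces $\Psi_{T'_+N'_-}=0$.
By (\ref{e:free}) and (\ref{e:margins}), it also gives
\[
\vligne{I&\Phi}(Qh+w)=\vligne{I&\Phi}Q(h-b)+\vligne{I&\Phi}f=0 .
\]
The vector $Qh+w$ is zero on $N'$ and positive on $T'_-$, so that
$\Phi_{N'_+T'_-}=0$. Thus
\[
T'_+\times N'_-\subseteq T_+\times N_-,\qquad
N'_+\times T'_-\subseteq N_+\times T_- .
\]
It follows that $T'_+\subseteq T_+$ and $N'_+\subseteq N_+$, and so
these inclusions are equalities. As these sets are not empty, we then
find $N'_-\subseteq N_-$ and $T'_-\subseteq T_-$. Hence $T'=T$.
\end{proof}

\section{Identification of the rates}\label{s:unique}

The pair $(p,b)$ does not change if $c$ is multiplied by a positive
constant. There remain $n-1$ parameters, and by (b) there are $n-1$
independent observations. If $n_+=1$, then (\ref{e:margins}) and
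(\ref{e:balance}) give $\Psi=-\mu_-/\mu_+$ and
$\Phi=(\xi_--p_-)/\xi_+$. If $n_-=1$, then $\Psi=\vone$ and
$\Phi=-f_+/f_-$. In both cases, $(p,b)$ determines all the ratios
$c_i/|c_j|=\Phi_{ij}/\Psi_{ij}$. This does not extend to general models.

\begin{theorem}\label{t:twice}
There is an irreducible generator, with $n_+=3$, $n_-=5$ and no null
phase, for which two stable rate vectors that are not proportional
have the same pair $(p,b)$.
\end{theorem}

\begin{proof}
Take $\cS_-=\{1,\dots,5\}$ and $\cS_+=\{6,7,8\}$. The transitions
$1\to2$ and $3\to4$ have rate $4$, the transition $5\to8$ has rate
$\ve$, and the transitions
\[
2\to5,\quad4\to5,\quad5\to6,7,\quad6\to1,4,\quad7\to2,3,\quad8\to1,3
\]
each have rate $1$. The generator is invariant under the permutation
$(1\,3)(2\,4)(6\,7)$. It is enough to find a stable rate vector with
$c_1\ne c_3$ such that
\begin{equation}\label{e:sym}
p_1=p_3,\qquad p_2=p_4,\qquad b_6=b_7 ,
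\end{equation}
because its image under the permutation then has the same pair $(p,b)$
and is not proportional to it. We try
\[
c=(-20,\ -r,\ -8,\ -1,\ -1/\ve,\ 2\ve\alpha,\ 2\ve\beta,\ 2)\tr ,
\]
with $(\alpha,\beta,r)$ in a compact subset of $(0,\infty)^3$. All
limits below are taken as $\ve\to0$ and are uniform on that set. We
have $\xi_6=\xi_7=\xi_5/2$ and $\xi_8=\ve\xi_5/2$, and $\xi_5$ is
bounded away from zero, so that $c$ is stable for small $\ve$.

From phase $6$ or $7$, the level rises by an amount of order $\ve$, and
so $\Psi_{61}$, $\Psi_{64}$, $\Psi_{72}$ and $\Psi_{73}$ tend to $1/2$.
From phase $8$, it rises by an exponential amount with mean one, which
is exhausted at rate $|c_j|$ in phase $j$. If phase $5$ is reached,
the buffer empties there with probability $1-O(\ve)$. Hence
\[
2\,(\Psi_{81},\Psi_{82},\Psi_{83},\Psi_{84})\to
\Big(\frac56,\ \frac{r}{6(1+r)},\ \frac23,\ \frac16\Big).
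\]
By (\ref{e:balance}),
$\xi_j-p_j=\ve\xi_5(\alpha\Psi_{6j}+\beta\Psi_{7j}+\Psi_{8j})/|c_j|$.
By (\ref{e:margins}), $2b_i-1=\sum_j\Phi_{ij}f_j$ for $i=6,7$. Here
$f_1=\dots=f_4=1$, while $f_5\le1/p_5$ is bounded and
$\Phi_{i5}=O(\ve^2)$. Since $\xi_1=\xi_3$ and $\xi_2=\xi_4$, we find
\begin{align*}
\frac{2(p_3-p_1)}{\ve\xi_5}&\to e_1=\frac{\alpha}{20}-\frac{\beta}{8}-\frac1{24},\\
\frac{2(p_2-p_4)}{\ve\xi_5}&\to e_2=\alpha-\frac{\beta}{r}+\frac16-\frac1{6(1+r)},\\
\frac{2(b_6-b_7)}{\ve}&\to e_3=\frac{21\alpha}{20}-\frac{\beta}{r}-\frac{\beta}{8}.
\end{align*}
The three limits vanish at $(\alpha,\beta,r)=(125/24,\,7/4,\,1/3)$, and
their Jacobian matrix is nonsingular at that point. Indeed,
$e_1+e_2-e_3=\frac18-\frac1{6(1+r)}$ depends on $r$ only and has a
nonzero derivative, and
$\det\partial(e_1,e_2)/\partial(\alpha,\beta)=-1/40$. The map
$(e_1,e_2,e_3)$ thus has degree $\pm1$ on a small ball around the point.
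The left-hand sides are continuous in $(\alpha,\beta,r)$ and converge
uniformly, so that they have a common zero in the ball for every small
$\ve>0$. This gives (\ref{e:sym}).
\end{proof}

\section{Illustration}\label{s:ill}

\paragraph{Uniform switching.}
Assume that $\cS_0$ is empty and that all off-diagonal entries of $A$
are equal to one. The entries of $w^{[T]}$ and the off-diagonal entries
of $Q^{[T]}$ are then equal to $n/|T|$. With $P=\sum_jp_j$ and
$B=\sum_ib_i$, conditions (a) and (b) read
\[
np_j>P\quad(j\in\cS_-),\qquad nb_i>1+B\quad(i\in\cS_+),\qquad P(1+B)=1,
\]
and (c) reads
\[
\Big(\sum_{j\in T_-}p_j\Big)\Big(1+\sum_{i\in T_+}b_i\Big)<\frac{|T|}{n}.
\]
Take $n_+=n_-=2$, $b_+=(17,7)\tr$ and $p_-=(0.028,\,0.012)$. Each of
these two vectors may be obtained on its own, by
Theorems~\ref{t:minus} and~\ref{t:plus}, and together they satisfy
$P(1+B)=1$. Nevertheless, no rates produce both, because
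$0.028\times18=0.504>1/2$. If we replace $p_-$ by $(0.027,\,0.013)$,
then all the conditions hold and the pair is achievable.

\paragraph{Birth-and-death phases.}
For any generator, the right-hand side of (\ref{e:defect}) is a sum
over the connected components of $N$ in the undirected transition graph
of $Q$. Under (a), a component contained in $\cS_+$ gives a nonnegative
term and a component contained in $\cS_-$ gives a positive term.
Moreover, $F_T=0$ if $N$ contains $\cS_-$. Given (a) and (b), it is
therefore enough to check (c) when $N$ is connected, meets both $\cS_+$
and $\cS_-$, and does not contain $\cS_-$.

In the examples of \cite[Section~5]{dl}, the phase is a birth-and-death
process and $\cS_+$, $\cS_0$ and $\cS_-$ are consecutive intervals. The
matrix $Q$ is then tridiagonal, the sets $N$ to be checked are
intervals, and only $n_+(n_--1)$ inequalities remain in (c).

\end{document}
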